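# Near-oracle Wald inference for treatment regimens without a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** When some patients are indifferent between treatments, the optimal value and the first-stage parameters of a dynamic treatment regimen are non-regular. Oracle methods such as adaptive Q-learning restore asymptotic normality, but they need a margin condition, and the approximation is not uniform over all laws. We obtain a uniform guarantee by bounding the total error over sample sizes. Consider a randomized trial with bounded outcomes, variances bounded away from zero, and a VC-type class of regimens of dimension $d$. We construct a bootstrap-free Wald statistic for the best value in the class with two properties, both uniform over all such laws. For large $n$, the expectation of its variance estimate exceeds by at most $\varepsilon$ the variance of an oracle who knows the optimal regimens. Its normal approximation errors, summed over all doublings of the sample size, total at most $C\sqrt{d\log(e/\varepsilon)/\varepsilon}$. For linear rules and small $\varepsilon$, no procedure with the first property can guarantee a total below $c\sqrt{d/\varepsilon}$. For first-stage Q-learning coefficients we obtain the bound $C\sqrt d/\varepsilon$, provided that some linear second-stage rule is optimal and the parameters lie in a known ball. The key step is that, under every law, $\sqrt n$ times the regret of empirical value maximization is summable over doublings of $n$, with sum at most $C\sqrt d$.

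*Keywords and phrases:* Dynamic treatment regimes, empirical risk minimization, non-regularity, oracle property, Q-learning.

## 1. Introduction

The care of a chronic disease is a sequence of decisions, and a dynamic treatment regimen prescribes each of them from the patient's history. Sequentially randomized trials make it possible to estimate a good regimen. Investigators also need confidence intervals for the best attainable mean outcome and for the effects of the early decisions.

Such intervals are hard to construct because these parameters involve a maximum over treatments. They are not differentiable at laws under which a positive fraction of patients is indifferent between treatments [16]. Hirano and Porter [9] showed that regular estimators do not exist at points of this kind.

Several remedies have been developed. Laber et al. [11] proposed conservative adaptive intervals, and Chakraborty et al. [1] proposed an $m$-out-of-$n$ bootstrap. Song et al. [18] and Goldberg, Song and Kosorok [7] set a more ambitious goal: a normal limit without resampling, with the precision of an oracle who knows which patients are indifferent. The first of these papers needs discrete covariates. The second needs a margin condition, which limits the fraction of patients whose treatment effect is small but nonzero. For the optimal value, Luedtke and van der Laan [14] introduced a sequential estimator that is asymptotically normal when the fitted rules have regret $o(n^{-1/2})$, although it need not have the oracle variance. Under margin conditions, Shi et al. [17] shortened the intervals by subagging, and Whitehouse et al. [22] and Xu and Guo [23] obtained normal limits by smoothing. The latter also minimize the variance over ways of breaking ties. Without a margin condition, Luedtke and Chambaz [13] proved that empirical value maximization has regret $o_P(n^{-1/2})$ at each fixed law; see also Hanneke and Xu [8].

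These normal limits leave a basic question open. A limit at a fixed law gives no bound on the range of sample sizes over which the approximation fails, which is the objection of Leeb and Pötscher [12] to oracle procedures. A margin condition avoids the difficulty by excluding the laws that cause it. What can be guaranteed about Wald inference with near-oracle precision when no such laws are excluded?

Our answer is that although each sample size has unfavorable laws, no law is unfavorable for many sample sizes. Call $\{n:2^l\le n<2^{l+1}\}$ an *octave*. We take the worst normal approximation error in each octave and sum over all octaves. The proposed procedure fits a small committee of regimens by variance-penalized value maximization, evaluates it on new patients, and refits whenever the sample doubles.

We prove four results for bounded VC-type classes of dimension $d$ and known randomization probabilities. The results on inference also assume variances bounded away from zero. First, the normalized regrets of all octaves together sum to at most $C\sqrt d$, which is the order of the minimax bound for a single sample size. Second, the proposed statistic for the optimal value comes within $\varepsilon$ of the oracle variance and has total error at most $C\sqrt{d\log(e/\varepsilon)/\varepsilon}$ under every law. Third, the same holds with $C\sqrt d/\varepsilon$ for bounded first-stage coefficients when a linear second-stage rule is optimal. Finally, for linear rules and small $\varepsilon$, every procedure for the optimal value that comes within $\varepsilon$ of the oracle has total error at least $c\sqrt{d/\varepsilon}$ in the worst case. This determines the price of the oracle property up to a factor $\sqrt{\log(e/\varepsilon)}$, and shows that the price of the exact oracle property is unbounded.

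Section 2 sets up the problem, and Section 3 defines the procedure. The theorems are stated in Section 4 and discussed in Section 5. The Appendix contains the proofs.

## 2. Treatment regimens and the non-regularity problem

We begin with a formulation that covers both parameters of interest. Let $X_1,X_2,\dots$ be i.i.d. trajectories with law $P$, and let $\mathbb P_m$ be the empirical measure of the first $m$. We are given *criterion scores* $f_t$ and *target scores* $g_t$, indexed by a countable set $\mathcal T$. Write
$$V(P)=\sup_t Pf_t,\qquad \Delta(t)=V(P)-Pf_t,$$
so that $\Delta(t)$ is the regret of $t$. Let $\vartheta(P)$ be the parameter of interest. We assume the following, for known $B\ge e$, $d\ge1$ and $\sigma_0>0$:

(C1) $|f_t|\le B$ and $|g_t|\le B$. For every probability measure $Q$ and $r\in(0,1]$, each of the classes $\{f_t\}$ and $\{g_t\}$ has an $r$-net in $L_2(Q)$ consisting of at most $(B/r)^d$ of its members.

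(C2) $\operatorname{Var}_P(g)\ge\sigma_0^2$ for every convex combination $g$ of the $g_t$.

(C3) $|Pg_t-\vartheta(P)|\le\Delta(t)$ for all $t$.

These conditions place no restriction on ties or near-ties. Throughout, $C$ denotes a constant that depends only on $B$ and $\sigma_0$ and may change from line to line.

For the examples, consider a two-stage trial with histories $S_1,S_2$, treatments $A_1,A_2\in\{-1,1\}$ assigned by fair coins, and bounded rewards $R_1,R_2$. The history $S_2$ includes $(S_1,A_1,R_1)$. Suppose that $\operatorname{Var}(R_2\mid S_2,A_2)\ge\sigma_R^2>0$. A *linear rule* assigns $1$ when $\psi_0+\psi'S>0$ and $-1$ otherwise. For linear rules $\pi_1,\pi_2$, put $W_j=2\cdot1\{A_j=\pi_j(S_j)\}$. Let $Q_j(\cdot,\cdot\,;\gamma_j)$ be linear working Q-functions with bounded features and coefficients. They need not be correct. Define
$$y_t=R_1+W_2R_2+(1-W_2)Q_2(S_2,\pi_2(S_2);\gamma_2).$$

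**Example 2.1** (Optimal value). Let $t=(\pi_1,\pi_2,\gamma_1,\gamma_2)$ and
$$f_t=g_t=W_1y_t+(1-W_1)Q_1(S_1,\pi_1(S_1);\gamma_1).$$
Then $Pf_t$ is the mean total reward under $(\pi_1,\pi_2)$. The parameter $\vartheta=V$ is the best value in the class, and (C3) is immediate. In any convex combination of the scores the coefficient of $R_2$ has mean one, so (C2) holds with $\sigma_0=\sigma_R$. The same construction applies to any fixed number of stages and treatments.

**Example 2.2** (First-stage coefficients). Let $Y_1=R_1+\max_aE(R_2\mid S_2,A_2=a)$ be the optimal pseudo-outcome. Let $Z$ be the vector of first-stage regressors, with $H=E(ZZ')$ nonsingular. For a unit vector $u$, the parameter is $\vartheta=u'\theta_1^*$, where $\theta_1^*=H^{-1}E(ZY_1)$. Assume that some linear second-stage rule is optimal. This holds if the linear second-stage model of [7] is correct, and $\theta_1^*$ is then the parameter studied there.

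Put $v^*=H^{-1}u$, and suppose that $\|Z\|,\|\theta_1^*\|,\|v^*\|\le K$ for a known $K$. Then $u'v^*\ge K^{-2}$. Let $t=(\pi_2,\gamma_2,\theta,v)$, where $\|\theta\|,\|v\|\le K$ and $u'v\ge K^{-2}$, and set
$$f_t=(3K^2+2Z'\theta)y_t-(Z'\theta)^2+2u'v-(Z'v)^2,\qquad g_t=u'\theta+Z'v\,(y_t-Z'\theta).$$
Conditions (C2) and (C3) are checked in the Appendix.

In both examples the scores are sums of products of half-space indicators and bounded linear functions. Hence (C1) holds with $d$ proportional to the number of parameters [20, Sections 2.6 and 2.10]. Every score is a pointwise limit of scores from a countable subfamily, so countability of $\mathcal T$ is no restriction.

The *oracle variance* is
$$\sigma_*^2(P)=\lim_{\delta\downarrow0}\ \inf\{\operatorname{Var}_P(g_t):\Delta(t)\le\delta\}.\tag{1}$$
It is at most the variance attained by someone who knows all the optimal $t$, chooses the one whose score is least variable, and averages that score. Averages of two scores can be added to the class at the cost of doubling $d$. The oracle may then also break ties with a fair coin.

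A *Wald procedure* is a sequence of estimators $\hat\vartheta_n$ with standard errors $s_n>0$. Its error at $n$ and its *total error* are
$$e_n(P)=\sup_x\Big|P\Big(\frac{\hat\vartheta_n-\vartheta(P)}{s_n}\le x\Big)-\Phi(x)\Big|,\qquad \mathcal E(P)=\sum_{l\ge1}\ \max_{2^l\le n<2^{l+1}}e_n(P).$$
The coverage of a Wald interval differs from its nominal level by at most $2e_n(P)$.

A bound on $\sup_P\mathcal E(P)$ is much stronger than pointwise normality. For instance, a method that sets estimated effects below $n^{-\alpha}$ to zero, with $\alpha<1/2$, erases a detectable effect $\tau$ for all $n$ between about $\tau^{-2}$ and $\tau^{-1/\alpha}$. The number of octaves in this range is unbounded as $\tau\to0$. Summing normal approximation errors over sample sizes is classical for sample means [6], and cumulative criteria have been used to reconcile conflicting aims in model selection [21].

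## 3. Variance-penalized committees

Fix an integer $k\ge1$ and a number $\lambda\ge0$. A *committee* is a tuple $\rho=(t_1,\dots,t_k)\in\mathcal T^k$. Write $f_\rho$, $g_\rho$ and $\Delta(\rho)$ for the averages over its members. For a probability measure $Q$, let
$$q_Q(\rho)=\frac12\operatorname{Var}_Q(g_\rho)+\frac1{2k}\sum_{i=1}^k\operatorname{Var}_Q(g_{t_i}).$$
Let $\hat\rho_m$ be a measurable maximizer, to within $m^{-1/2}$, of
$$\sqrt m\,\mathbb P_mf_\rho-\lambda\,q_{\mathbb P_m}(\rho).\tag{2}$$
For $k=1$ and $\lambda=0$ this is ordinary empirical value maximization.

For $2^l\le n<2^{l+1}$ with $l\ge1$, the procedure has three steps.

Step 1. Form the blocks $I_j=\{2^j+1,\dots,2^{j+1}\}$ for $0\le j<l-1$, and $I_{l-1}=\{2^{l-1}+1,\dots,n\}$. Let $n_j=|I_j|$.

Step 2. For each $j<l$, use the first $2^j$ trajectories to compute
$$\hat g_j=g_{\hat\rho_{2^j}},\qquad \hat\sigma_j^2=\max\{\sigma_0^2,\operatorname{Var}_{\mathbb P_{2^j}}(\hat g_j)\}.$$

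Step 3. With $\Lambda_n=\sum_{j<l}n_j/\hat\sigma_j$, report
$$\hat\vartheta_n=\frac1{\Lambda_n}\sum_{j<l}\frac1{\hat\sigma_j}\sum_{i\in I_j}\hat g_j(X_i),\qquad s_n=\frac{\sqrt{n-1}}{\Lambda_n}.\tag{3}$$

The penalty steers the choice among nearly tied regimens toward those that can be evaluated precisely. The procedure never has to decide whether a particular effect is exactly zero.

**Remark 3.1.** The weighting in (3) is that of Luedtke and van der Laan [14]. Variance penalization is due to Maurer and Pontil [15]. The equal mixture of two terms in $q_Q$ is borrowed from Q-aggregation [5], which is unrelated to Q-learning.

## 4. Theoretical results

We start with the regret of the fitted committee.

**Theorem 4.1.** *Assume (C1). For every law $P$, every $k\ge1$ and every $\lambda\ge0$,*
$$\sum_{l\ge0}\ \max_{2^l\le m<2^{l+1}}\sqrt m\,E_P\Delta(\hat\rho_m)\le C\{\sqrt d\log(ek)+\lambda\}.$$
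*In particular, the sum is at most $C\sqrt d$ for ordinary empirical value maximization.*

**Remark 4.2.** The classical bound makes each term at most $C\sqrt d$, and the minimax lower bound shows that one term can be of this order [10]. The results of [13, 8] say that the normalized regret tends to zero at each law. Theorem 4.1 strengthens both upper bounds, and the order $\sqrt d$ cannot be improved. It applies equally to the excess risk of empirical risk minimization over any bounded VC-type class.

The main result concerns inference.

**Theorem 4.3.** *Assume (C1), and let $\mathcal P$ be any set of laws satisfying (C2) and (C3). Let $0<\varepsilon\le1$. There are constants $C_0=C_0(B)$ and $n_0=n_0(B,\sigma_0,d,\varepsilon)$ such that the procedure (3), tuned as in (a) or (b) below, satisfies*
$$nE_Ps_n^2\le\sigma_*^2(P)+\varepsilon\qquad\text{for all }P\in\mathcal P\text{ and }n\ge n_0.\tag{4}$$

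*(a) Suppose that $g_t=f_t$ and $\vartheta=V$. With $k=\lceil4B^2/\varepsilon\rceil$ and $\lambda=C_0\sqrt{d\log(e/\varepsilon)/\varepsilon}$,*
$$\sup_{P\in\mathcal P}\mathcal E(P)\le C\sqrt{\frac{d\log(e/\varepsilon)}{\varepsilon}}.\tag{5}$$
*Moreover, for all $P\in\mathcal P$, all $x$ and all $n\ge\max(d,2)$,*
$$P\{V(P)\ge\hat\vartheta_n-xs_n\}\ge\Phi(x)-C\sqrt{d/n}\,\log(en/d).\tag{6}$$

*(b) In general, with $k=1$ and $\lambda=C_0\sqrt d/\varepsilon$, we have $\sup_{P\in\mathcal P}\mathcal E(P)\le C\sqrt d/\varepsilon$.*

**Remark 4.4.** Let $\bar{\mathcal E}$ denote the bound in (a) or (b). Three consequences are immediate.

1. Wald intervals have asymptotically exact coverage at every law in $\mathcal P$.
2. Whatever the law, at most $\bar{\mathcal E}/\delta$ octaves contain an $n$ with $e_n(P)>\delta$.
3. If the sample size is drawn uniformly from $L$ values in distinct octaves, independently of the data, the coverage error is at most $2\bar{\mathcal E}/L$ uniformly over $\mathcal P$.

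**Corollary 4.5.** *Part (a) of Theorem 4.3 applies to the optimal value in Example 2.1. Part (b) applies to the first-stage coefficient $u'\theta_1^*$ under the conditions of Example 2.2. The covariates may be discrete, continuous or mixed, with any mass on or near the indifference hyperplane.*

We next show that (5) is nearly the best possible. Consider a one-stage trial $X=(S,A,Y)$, with $S\in\mathbb R^p$, $|Y|\le1$, and $A\in\{-1,1\}$ a fair coin independent of $S$. Take $f_\pi=g_\pi=2Y1\{A=\pi(S)\}$, with $\pi$ ranging over linear rules. Condition (C1) holds with $B$ an absolute constant and $d$ proportional to $p$. Let $\mathcal P_p$ be the set of such laws that satisfy (C2) with $\sigma_0=1/2$.

**Theorem 4.6.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $p\ge2$ and $0<\varepsilon\le\varepsilon_0$. If a Wald procedure for $V$, possibly randomized, satisfies*
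$$\limsup_{n\to\infty}nE_Ps_n^2\le\sigma_*^2(P)+\varepsilon\qquad\text{for each }P\in\mathcal P_p,\tag{7}$$
*then $\sup_{P\in\mathcal P_p}\mathcal E(P)\ge c\sqrt{p/\varepsilon}$. If (7) holds with $\varepsilon=0$, the supremum is infinite.*

**Remark 4.7.** The divergence at $\varepsilon=0$ can be made arbitrarily slow. Use the procedure tuned for $\varepsilon=2^{-i}$ when $N_i\le n<N_{i+1}$, where the $N_i$ are rapidly increasing powers of two that exceed the corresponding $n_0$. Then $\limsup_n\sup_P\{nE_Ps_n^2-\sigma_*^2(P)\}\le0$. The error accumulated before $N_{i+1}$ is at most a constant plus the sum of the first $i$ bounds (5).

## 5. Discussion

For VC-type classes, near-oracle Wald inference does not need a margin condition. In its absence the normal approximation can fail, but the total failure over all sample sizes is bounded independently of the law. For the optimal value of linear rules, coming within $\varepsilon$ of the oracle costs $\sqrt{d/\varepsilon}$, up to a factor $\sqrt{\log(e/\varepsilon)}$.

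The results have several limitations. They do not say which octaves are unfavorable, and at a prescribed $n$ only the lower confidence bound (6) is guaranteed. The constants have not been optimized, and (2) can be hard to maximize. We do not know whether the logarithm in (5) is needed, or whether the dependence on $\varepsilon$ in part (b) is sharp. The oracle (1) uses model-free scores, so it does not claim the further gain that [7] derives from a parametric Q-function. Finally, [14, 17, 22] allow unknown treatment probabilities and nonparametric rules, which are not covered here.

## Appendix A: Proofs

Let $\mathbb G_m=\sqrt m(\mathbb P_m-P)$, and let $\mathbb G$ be the $P$-Brownian bridge. We use two standard maximal inequalities [20, Theorem 2.14.1], [4, Corollary 5.1]. For a countable class $\mathcal H$ satisfying the bounds in (C1),
$$E\sup_{\mathcal H}|\mathbb G_mh|\le C\sqrt d.\tag{8}$$
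If also $\sup_{\mathcal H}Ph^2\le r^2\le1$, then
$$E\sup_{\mathcal H}|\mathbb G_mh|\le Cr\sqrt{d\log(B/r)}+Cd\log(B/r)/\sqrt m.\tag{9}$$
By Dudley's entropy bound, both hold for $\mathbb G$, without the last term in (9). They also apply to classes of differences or products of two scores, with larger constants. In particular,
$$D_m=\sup_{s,t}|\operatorname{Cov}_{\mathbb P_m}(g_s,g_t)-\operatorname{Cov}_P(g_s,g_t)|\quad\text{satisfies}\quad ED_m\le C\min\{1,\sqrt{d/m}\}.\tag{10}$$

Define
$$J_m(\rho;a)=\mathbb G_mf_\rho-a\Delta(\rho)-\lambda q_P(\rho).$$
We have $\sqrt m\,\mathbb P_mf_\rho=\mathbb G_mf_\rho-\sqrt m\Delta(\rho)+\sqrt mV$ and $|q_{\mathbb P_m}-q_P|\le D_m$. Therefore
$$J_m(\hat\rho_m;\sqrt m)\ge\sup_\rho J_m(\rho;\sqrt m)-\eta_m,\qquad \eta_m=m^{-1/2}+2\lambda D_m.\tag{11}$$

The following comparison uses Lindeberg's method with a smooth maximum, as in [2, 4].

**Lemma A.1.** *Assume (C1). For $m\ge d$ and any bounded nonrandom function $h$ on $\mathcal T^k$,*
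$$\Big|E\sup_\rho\{\mathbb G_mf_\rho-h(\rho)\}-E\sup_\rho\{\mathbb Gf_\rho-h(\rho)\}\Big|\le\zeta_m:=C\sqrt d\,\min\{1,k(d/m)^{1/7}\}.$$

*Proof.* By (8), both expectations lie between $-\inf h$ and $-\inf h+C\sqrt d$. This gives the first bound in the minimum.

Put $u=m/d$ and $r=u^{-1/2}$. Map each $t$ to a point $\bar t$ of an $r$-net of $\{f_t\}$ in $L_2(P)$, and map committees member by member. By (9), replacing $f_\rho$ with $f_{\bar\rho}$ changes each expectation by at most $C\sqrt d\,u^{-1/2}\log(eu)$.

Each supremum now has the form $\max_\nu(x_\nu-\bar h_\nu)$, where $\nu$ ranges over the images $\bar\rho$ and $\bar h_\nu=\inf\{h(\rho):\bar\rho=\nu\}$. The logarithm of the number of terms is at most $L=kd\log(B/r)$. If $L>m$, then $ku^{-1/7}$ is bounded below by a positive constant and the first bound suffices. So assume $L\le m$, and put
$$\beta=(L\sqrt m)^{1/3},\qquad s=\beta/\sqrt m\le1,\qquad F(x)=\beta^{-1}\log\sum_\nu e^{\beta(x_\nu-\bar h_\nu)}.$$
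The function $F$ exceeds the maximum by an amount between $0$ and $L/\beta$.

The vector $(\mathbb G_mf_\nu)_\nu$ is a sum of $m$ independent centered vectors divided by $\sqrt m$. Replace them one at a time by Gaussian vectors with the same covariance. At a given step, condition on the normalized sum $x$ of the other vectors, and let $\xi$ be either the original vector or its replacement. Then
$$F(x+\xi/\sqrt m)-F(x)=\varphi(s)/\beta,\qquad\varphi(z)=\log\langle e^{z\xi}\rangle,$$
where $\langle\cdot\rangle$ averages over $\nu$ with weights that depend only on $x$.

The expectations of $\varphi'(0)=\langle\xi\rangle$ and $\varphi''(0)=\langle\xi^2\rangle-\langle\xi\rangle^2$ are the same for both choices of $\xi$. The derivative $\varphi'''(z)$ is a third central moment under tilted weights. Since $\langle e^{z\xi}\rangle^{-1}\le\langle e^{-z\xi}\rangle$,
$$\sup_{0\le z\le1}|\varphi'''(z)|\le8\langle|\xi|^3e^{|\xi|}\rangle\langle e^{|\xi|}\rangle.$$
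The right side has expectation at most $C$, because each coordinate of $\xi$ is either bounded by $2B$ or centered Gaussian with variance at most $B^2$.

Thus the $m$ replacements change $EF$ by at most $Cms^3/\beta=CL/\beta$. Finally,
$$L/\beta=\sqrt d\,\{k\log(B/r)\}^{2/3}u^{-1/6}\le C\sqrt d\,ku^{-1/7}.\qquad\square$$

*Proof of Theorem 4.1.* For $a\ge0$ let
$$\Psi(a)=E\sup_\rho\{\mathbb Gf_\rho-a\Delta(\rho)-\lambda q_P(\rho)\}.$$
This function is nonincreasing and does not depend on $m$. Since $\inf\Delta=0$ and $0\le q_P\le B^2$,
$$-\lambda B^2\le\Psi(a)\le C\sqrt d.\tag{12}$$
For $a\le\sqrt m$, (11) gives
$$\sup_\rho J_m(\rho;a)\ge J_m(\hat\rho_m;a)\ge\sup_\rho J_m(\rho;\sqrt m)-\eta_m+(\sqrt m-a)\Delta(\hat\rho_m).$$
Let $a_l=2^{l/2}$, and suppose that $d\le2^l\le m<2^{l+1}$. Choose $a=a_{l-1}\le\sqrt{m/2}$, take expectations, and apply Lemma A.1 to both suprema. This yields
$$(1-2^{-1/2})\sqrt m\,E\Delta(\hat\rho_m)\le\Psi(a_{l-1})-\Psi(a_{l+1})+2\zeta_{2^l}+2^{-l/2}+C\lambda\sqrt{d/2^l}.$$

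Sum over all $l$ with $2^l\ge d$. The differences of $\Psi$ telescope, and by (12) they total at most $C(\sqrt d+\lambda)$. Telescoping a bounded monotone quantity across scales is the device of quantitative differentiation [3]. The terms $\zeta_{2^l}$ total at most $C\sqrt d\log(ek)$, and the remaining terms at most $C(1+\lambda)$.

The octaves with $2^l<d$ contribute at most $C\sqrt d$, because $\Delta\le2B$. $\square$

*Proof of Theorem 4.3.* We first bound the total error. Let $2^l\le n<2^{l+1}$, $n\ge d$, $N=n-1$ and $\sigma_j^2=\operatorname{Var}_P(\hat g_j)$. Both $\sigma_j$ and $\hat\sigma_j$ lie in $[\sigma_0,B]$, and $|\hat\sigma_j^2-\sigma_j^2|\le D_{2^j}$.

For $i\in I_j$ put $\xi_i=\{\hat g_j(X_i)-P\hat g_j\}/\sigma_j$. These are martingale differences, bounded by $2B/\sigma_0$, with conditional variance exactly one. By (3),
$$\frac{\hat\vartheta_n-\vartheta}{s_n}=\frac{\sigma_{l-1}}{\hat\sigma_{l-1}\sqrt N}\sum_{i\in I_{l-1}}\xi_i+M+R+b,$$
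where
$$M=\frac1{\sqrt N}\sum_{j<l-1}\sum_{i\in I_j}\xi_i,\qquad R=\frac1{\sqrt N}\sum_{j<l-1}\Big(\frac{\sigma_j}{\hat\sigma_j}-1\Big)\sum_{i\in I_j}\xi_i,\qquad b=\sum_{j<l}\frac{n_j(P\hat g_j-\vartheta)}{\hat\sigma_j\sqrt N}.$$

These three terms are measurable with respect to $\mathcal G=\sigma(X_1,\dots,X_{2^{l-1}})$. Given $\mathcal G$, the summands in the last block are i.i.d., and $\kappa^2:=n_{l-1}/N\ge1/2$. Apply the Berry–Esseen theorem conditionally. Also use $\sup_z|\Phi(\alpha z)-\Phi(z)|\le C|\alpha-1|$, which holds for $\alpha\ge\sigma_0/B$. Uniformly in $x$, we obtain
$$P\Big(\frac{\hat\vartheta_n-\vartheta}{s_n}\le x\,\Big|\,\mathcal G\Big)=\Phi\Big(\frac{x-M-b}{\kappa}\Big)+O\big(n^{-1/2}+D_{2^{l-1}}+|R|\big).\tag{13}$$
Conditioning on the past of each block and using (10),
$$E|R|\le Cn^{-1/2}\sum_{j<l-1}\min\{2^{j/2},\sqrt d\}\le C\sqrt{d/n}\,\log(en/d).$$

The map $z\mapsto\Phi((x-z)/\kappa)$ has a bounded third derivative. Replace the $\xi_i$ in $M$ by independent standard normal variables, from last to first. The first two conditional moments match, so each replacement costs $O(n^{-3/2})$. The resulting normal sum has variance $1-\kappa^2$. Hence
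$$E\Phi((x-M)/\kappa)=\Phi(x)+O(n^{-1/2}).\tag{14}$$

In case (a) we have $b\le0$, so (13) and (14) give (6). In both cases, (C3) and $n_j\le3\cdot2^j$ bound $E|b|$, and we obtain
$$e_n(P)\le C\sqrt{d/n}\,\log(en/d)+C\sum_{j<l}2^{(j-l)/2}\cdot2^{j/2}E\Delta(\hat\rho_{2^j}).$$
Maximize over each octave with $2^l\ge d$, and sum over $l$. The first term has a bounded sum. For the second, interchange the sums and apply Theorem 4.1. The remaining octaves number at most $\log_2d$, and each contributes at most one. Therefore
$$\mathcal E(P)\le C\{\sqrt d\log(ek)+\lambda\}.$$
This gives the stated bounds on $\mathcal E$ in both cases.

We turn to (4). A harmonic mean is at most the corresponding quadratic mean, so $Ns_n^2\le N^{-1}\sum_jn_j\hat\sigma_j^2$. In view of (10), it suffices to prove that, uniformly in $P$ as $m\to\infty$,
$$E\operatorname{Var}_P(g_{\hat\rho_m})\le\sigma_*^2+3\varepsilon/4+o(1).\tag{15}$$
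Fix $y\in\mathcal T$. Write $\hat\rho=\hat\rho_m$, $J=J_m(\cdot\,;\sqrt m)$ and $\|h\|^2=\operatorname{Var}_P(h)$.

In case (b), (11) gives
$$\lambda(\|g_{\hat\rho}\|^2-\|g_y\|^2)\le2\sup_t|\mathbb G_mf_t|+\sqrt m\Delta(y)+\eta_m.$$
Take expectations. With $m$ fixed, let $y$ run through a sequence along which $\Delta(y)\to0$ and $\|g_y\|^2\to\sigma_*^2$. By (8), this proves (15) when $C_0$ is large enough.

In case (a), identify a committee with its empirical distribution, and extend $J$ in the obvious way to finitely supported probability measures $\mu$ on $\mathcal T$. Put $\Gamma(\mu)=\int\|f_t-f_\mu\|^2d\mu(t)\le B^2$, so that $q_P(\mu)=\|f_\mu\|^2+\Gamma(\mu)/2$.

We use Maurey's sampling argument. A committee drawn i.i.d. from $\mu$ has average criterion $J(\mu)-\lambda\Gamma(\mu)/(2k)$. By (11), every $\mu$ therefore satisfies
$$J(\mu)\le J(\hat\rho)+\eta_m+\lambda B^2/(2k).$$
For $\mu=(\hat\rho+\delta_y)/2$ we have $J(\mu)=\frac12J(\hat\rho)+\frac12J(y)+\frac\lambda8\|f_{\hat\rho}-f_y\|^2$. Thus
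$$J(y)+\tfrac\lambda4\|f_{\hat\rho}-f_y\|^2\le J(\hat\rho)+2\eta_m+\lambda B^2/k.$$
Expand $J$, drop the term $-\sqrt m\Delta(\hat\rho)$, and use $\|f_{\hat\rho}-f_y\|^2+\Gamma(\hat\rho)=\int\|f_t-f_y\|^2d\hat\rho(t)$. This gives
$$\lambda(\|f_{\hat\rho}\|^2-\|f_y\|^2)\le\sup_t\big\{\mathbb G_m(f_t-f_y)-\tfrac\lambda4\|f_t-f_y\|^2\big\}+\sqrt m\Delta(y)+2\eta_m+\lambda B^2/k.\tag{16}$$

By Lemma A.1 with $k=1$, replacing $\mathbb G_m$ with $\mathbb G$ changes the expected supremum by $o(1)$, uniformly in $P$ and $y$. Take a net of radius $\sqrt\varepsilon$, and note that $\|f_t-f_y\|^2\ge\frac12\|f_{\bar t}-f_y\|^2-\varepsilon$. The Gaussian supremum is then at most
$$\sup_t|\mathbb G(f_t-f_{\bar t})|+\frac{\lambda\varepsilon}4+\max_{\bar t}U_{\bar t},\qquad U_t=\mathbb G(f_t-f_y)-\tfrac\lambda8\|f_t-f_y\|^2.$$
Put $\ell=\log(e/\varepsilon)$. The first term has expectation at most $C\sqrt{\varepsilon d\ell}$. Since $E\exp(\lambda U_t/4)=1$, Jensen's inequality gives $E\max U_{\bar t}\le Cd\ell/\lambda$.

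Divide (16) by $\lambda$, take expectations, and choose $y$ as in case (b). We obtain
$$E\|f_{\hat\rho}\|^2\le\sigma_*^2+C\varepsilon(C_0^{-1}+C_0^{-2})+\varepsilon/4+B^2/k+o(1).$$
Here $C$ depends only on $B$, and $B^2/k\le\varepsilon/4$. So (15) holds when $C_0$ is large enough. $\square$

*Proof of Corollary 4.5.* Only Example 2.2 remains to be checked. Write $E(y_t\mid S_2)=Y_1-L_t$, where $L_t\ge0$ is the conditional loss from using $\pi_2$. By assumption, $\inf_tEL_t=0$. With $\|x\|_H^2=x'Hx$, completing squares gives
$$\Delta(t)=E\{(3K^2+2Z'\theta)L_t\}+\|\theta-\theta_1^*\|_H^2+\|v-v^*\|_H^2.$$
A direct calculation gives
$$Pg_t-\vartheta=(v^*-v)'H(\theta-\theta_1^*)-E(Z'v\,L_t).$$
Since $|Z'v|\le K^2\le3K^2+2Z'\theta$, (C3) follows.

Now consider a convex combination of the $g_t$, and let $\bar v$ be the corresponding average of the vectors $v$. The coefficient of $R_2$ has conditional mean $Z'\bar v$ given $S_2$. The variance of the combination is therefore at least
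$$\sigma_R^2\,\bar v'H\bar v\ge\sigma_R^2(u'\bar v)^2/(u'v^*)\ge\sigma_R^2K^{-5}.$$
This is (C2). $\square$

*Proof of Theorem 4.6.* We may assume that $e_n(P)\to0$ for each $P\in\mathcal P_p$, since otherwise some total error is infinite. We construct a random law that is unfavorable at many sample sizes. Each step combines Le Cam's Bayesian argument against superefficiency with Ingster's second moment bound for mixtures.

*The laws.* Let $w=\lfloor\sqrt{p/2}\rfloor$. Let $M$ be the largest even integer not exceeding $1/(144^2\varepsilon)$, with $\varepsilon_0$ chosen so that $M\ge2$.

The covariate has finitely many values, called cells. Cell $0$ is $S=0$ and has probability $\mu_0=1/2$. The other cells are arranged in $w$ groups, each with $w$ rows of $M$ cells, and each has probability $\mu_c=\mu=1/(2w^2M)$. Cell $i$ of row $r$ is $S=(\mathbf e_r,i\mathbf e_r)\in\mathbb R^{2w^2}$, padded with zeros, where $\mathbf e_r$ is a coordinate vector.

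Under $P_\tau$, a patient in cell $c$ with $A=1$ has $Y\in\{-1,1\}$ with mean $\tau_c\in[0,\sqrt\varepsilon/2]$. A patient with $A=-1$ has $Y=0$, except in cell $0$, where $Y$ is a fair sign. The noise in cell $0$ contributes at least $(1-\tau_0^2)/2$ to the variance of any convex combination of scores. So $P_\tau\in\mathcal P_p$.

Call a cell *active* if $\tau_c>0$. Cell $0$ will always be active, and the active cells of row $r$ will be its first $a_r$ cells. The linear rule whose index is $1+a_r-i$ in cell $i$ of row $r$, and $1$ in cell $0$, assigns $1$ exactly to the active cells. Hence $V(\tau)=\sum_c\mu_c\tau_c$, and
$$\sigma_*^2\le2\sum_{c\text{ active}}\mu_c\le v(\tau)+\frac\varepsilon2,\qquad\text{where }v(\tau)=2\sum_{c\text{ active}}\mu_c(1-\tau_c^2)\in[3/4,2].\tag{17}$$

*The prior.* In $\tau^{(0)}$ only cell $0$ is active, with $\tau_0$ uniform on $[\sqrt\varepsilon/4,\sqrt\varepsilon/2]$. For $i=1,\dots,wM/2$, we obtain $\tau^{(i)}$ from $\tau^{(i-1)}$ using a sample size $N_i$ that is specified below. Independently in each group, choose uniformly a row that still has an inactive cell. There are more than $w/2$ such rows. Give its first inactive cell the mean $U/\sqrt{N_i\mu}$, where $U$ is an independent uniform variable on $[1/2,1]$.

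We claim that, for fixed $N_1,\dots,N_{i-1}$ and all large enough $N_i=n$,
$$E\,P_{\tau^{(i)}}\{\hat\vartheta_n\le V(\tau^{(i)})\}\ge\frac12+\frac1{30\sqrt M},\tag{18}$$
where $E$ averages over the prior.

*Comparison of two consecutive steps.* Condition on which cells were activated at each earlier step. There are finitely many possibilities. The active coordinates of $\tau^{(i-1)}$ are then independent and uniform on fixed intervals.

Let $\mathbb Q_0$ and $\mathbb Q_1$ be the joint laws of $\tau^{(i-1)}$ and a sample of size $n$, drawn from $P_{\tau^{(i-1)}}$ and $P_{\tau^{(i)}}$ respectively. Any auxiliary randomization is counted as data. The likelihood ratio $L=d\mathbb Q_1/d\mathbb Q_0$ depends only on the data.

Let $\delta,\delta'$ be independent copies of $\tau^{(i)}-\tau^{(i-1)}$. In each group they choose the same cell with probability at most $2/w$. Therefore
$$E_0L^2=E\Big(1+\frac\mu2\sum_c\delta_c\delta'_c\Big)^n\le\Big\{1+\frac2w(e^{1/2}-1)\Big\}^w\le4.\tag{19}$$

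For the cells active in $\tau^{(i-1)}$, let $\hat\tau_c$ be the sample mean of $Y$ among patients with $A=1$, or zero if there are none. Put $\hat V=\sum\mu_c\hat\tau_c$. Let $\hat v$ be the plug-in estimate of $v(\tau^{(i-1)})$, truncated to $[3/4,2]$. Define
$$\xi_n=\frac{V(\tau^{(i-1)})-\hat V}{\sqrt{\hat v/n}},\qquad R_n=\frac{\hat\vartheta_n-\hat V}{\sqrt{\hat v/n}},\qquad \beta_n=\frac{\sqrt{\hat v/n}}{s_n}.$$

The active means form a regular model on a finite sample space, with diagonal information $\mu_c/\{2(1-\tau_c^2)\}$. Their prior density is continuous and positive near almost every point of its support. By the Bernstein–von Mises theorem [19, Theorem 10.1], the total variation distance between $N(0,1)$ and the conditional law of $\xi_n$ given the data tends to zero in $\mathbb Q_0$-probability. This conditional law is the same under $\mathbb Q_1$, since $L$ depends only on the data. By (19), the convergence holds in $\mathbb Q_1$-probability as well.

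*The estimator is close to $\hat V$.* Under $\mathbb Q_0$ the Wald statistic is $\beta_nR_n-\beta_n\xi_n$. By dominated convergence over the prior, it tends in law to $N(0,1)$. Let $\xi$ be standard normal. For every fixed $K$, $P(|\alpha-\beta\xi|\le K)\to0$ as $|\alpha|+\beta\to\infty$. Hence the pairs $(\beta_nR_n,\beta_n)$ are tight.

Let $(\alpha,\beta)$ be any subsequential limit in law. Then $\alpha-\beta\xi\sim N(0,1)$ with $\xi$ independent of $(\alpha,\beta)$, so $E\alpha^2+E\beta^2=1$.

By (7), (17) and the consistency of $\hat v$, we have $\limsup_nE_\tau\min(\beta_n^{-2},K)\le1+2\varepsilon$ for each $K$ and each value $\tau$ of $\tau^{(i-1)}$. Integrate over the prior using the reverse Fatou lemma, pass to the limit law, and let $K\to\infty$. This gives $E\beta^{-2}\le1+2\varepsilon$. Consequently $\beta>0$ almost surely, and
$$E\alpha^2+E(\beta-\beta^{-1})^2\le2\varepsilon.$$
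Considering the cases $\beta\ge1/2$ and $\beta<1/2$ shows that $\min(1,\alpha^2/\beta^2)\le4\alpha^2+(\beta-\beta^{-1})^2$. Hence $\limsup_nE_0\min(1,R_n^2)\le8\varepsilon$. By (19) and the Cauchy–Schwarz inequality,
$$\limsup_nE_1\min(1,|R_n|)\le6\sqrt\varepsilon\le\frac1{24\sqrt M}.\tag{20}$$

*The target moves.* By construction,
$$\frac{V(\tau^{(i)})-V(\tau^{(i-1)})}{\sqrt{\hat v/n}}\ge\frac{w\sqrt\mu}{2\sqrt2}=\frac1{4\sqrt M}=:z.$$
The probability in (18) is therefore at least
$$\mathbb Q_1(R_n-\xi_n\le z)=E_1\Phi(z-R_n)+o(1)\ge\Phi(z)-E_1\min(1,|R_n|)+o(1).$$
Since $\Phi(z)\ge1/2+z/3$, (20) proves (18).

*Conclusion.* Choose the $N_i\ge2$ successively so large that (18) holds and
$$N_i\ge2N_{i-1},\qquad\frac1{\sqrt{N_i\mu}}\le\frac{\sqrt\varepsilon}2,\qquad\frac{N_{i-1}}{\sqrt{N_i\mu}}\le\frac1{60\sqrt M},$$
with $N_0=1$. Let $\tau=\tau^{(wM/2)}$. Then $V(\tau)\ge V(\tau^{(i)})$ for all $i$. For $i<wM/2$, the coordinates of $\tau$ and $\tau^{(i)}$ differ by at most $1/\sqrt{N_{i+1}\mu}$. The corresponding laws of $N_i$ observations are thus within $1/(60\sqrt M)$ in total variation.

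Taking $x=0$ in the definition of $e_n$, we obtain from (18) that $Ee_{N_i}(P_\tau)\ge1/(60\sqrt M)$ for every $i$. The $N_i$ lie in distinct octaves, so
$$\sup_{P\in\mathcal P_p}\mathcal E(P)\ge\frac{wM}2\cdot\frac1{60\sqrt M}\ge c\sqrt{p/\varepsilon}.$$
If (7) holds with $\varepsilon=0$, this bound applies for every $\varepsilon\in(0,\varepsilon_0]$, and the supremum is infinite. $\square$

## References

[1] Chakraborty, B., Laber, E. B. and Zhao, Y. (2013). Inference for optimal dynamic treatment regimes using an adaptive $m$-out-of-$n$ bootstrap scheme. *Biometrics* **69** 714–723.

[2] Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

[3] Cheeger, J. (2012). Quantitative differentiation: A general formulation. *Communications on Pure and Applied Mathematics* **65** 1641–1670.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* **42** 1564–1597.

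[5] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* **40** 1878–1905.

[6] Friedman, N., Katz, M. and Koopmans, L. H. (1966). Convergence rates for the central limit theorem. *Proceedings of the National Academy of Sciences* **56** 1062–1065.

[7] Goldberg, Y., Song, R. and Kosorok, M. R. (2013). Adaptive Q-learning. In *From Probability to Statistics and Back: High-Dimensional Models and Processes. IMS Collections* **9** 150–162.

[8] Hanneke, S. and Xu, M. (2025). Universal rates of ERM for agnostic learning. In *Proceedings of the Conference on Learning Theory*.

[9] Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

[10] Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* **86** 591–616.

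[11] Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: Technical challenges and applications. *Electronic Journal of Statistics* **8** 1225–1272.

[12] Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* **142** 201–211.

[13] Luedtke, A. and Chambaz, A. (2017). Faster rates for policy learning. arXiv:1704.06431.

[14] Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* **44** 713–742.

[15] Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Proceedings of the Conference on Learning Theory*.

[16] Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics* 189–326. Springer, New York.

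[17] Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research* **21**.

[18] Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2015). Penalized Q-learning for dynamic treatment regimens. *Statistica Sinica* **25** 901–920.

[19] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[21] van Erven, T., Grünwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner: A predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *Journal of the Royal Statistical Society Series B* **74** 361–417.

[22] Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

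[23] Xu, S. and Guo, X. (2025). Optimal inference of the mean outcome under optimal treatment regime. Preprint.
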